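\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\bv{\mathbf{v}}
\def\one{\mathbf{1}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The price of positivity]{The price of positivity in the disintegration of the Christoffel function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre showed that the Christoffel function of degree $t$ of a measure on $\R^n\times\R^p$ is the product of the Christoffel functions of its marginal and of a linear functional in $p$ variables. We ask by what factor this identity may fail when the functional is replaced with the best possible positive measure. Nothing is lost in Hilbert's three cases $p=1$, $t=1$ and $p=t=2$. In all other cases, with $N=\binom{p+t}{p}$, the worst-case factor is exactly $N-p$ if $t$ is odd, and lies between $N-p$ and $N-1$ if $t$ is even. The same bounds describe how far an interior sum of squares can be from the reciprocal of every Christoffel function of a measure. For $p\geq2$, a Baire-generic measure on the cube loses a factor $(1-o(1))N$ along a sequence of degrees, at almost every point for its marginal.
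\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a compactly supported probability measure on $\R^n\times\R^p$ with positive definite moment matrices, and let $\phi$ be its marginal on $\R^n$. Lasserre \cite{lasserre} proved that the Christoffel function (CF) of $\mu$ admits the \emph{disintegration}
\begin{equation}\label{eq-exact}
\Lambda^\mu_t(x,y)\,=\,\Lambda^\phi_t(x)\cdot\Lambda^{\nu_{x,t}}_t(y)\,,\quad\forall y\in\R^p .
\end{equation}
The proof rests on a theorem of Nesterov \cite{nesterov}, by which each interior point of the cone of sums of squares (SOS) is the reciprocal of the CF of a linear functional. If $p=1$, the functional $\nu_{x,t}$ comes from a positive measure. That this remains true for $p\geq2$ is part of the conjecture which closes \cite{lasserre}.

Since the CF is often used only through its order of magnitude, an approximate identity with a true measure would be almost as useful. So let $D_t(\mu,x)$ be the infimum of all $C\geq1$ for which some positive measure $\nu$ on $\R^p$ satisfies
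\begin{equation}\label{eq-approx}
\Lambda^\phi_t(x)\,\Lambda^{\nu}_t(y)\,\leq\,\Lambda^\mu_t(x,y)\,\leq\,C\,\Lambda^\phi_t(x)\,\Lambda^{\nu}_t(y)\,,\quad\forall y\in\R^p .
\end{equation}
Here $\nu$ may depend on $\mu$, $x$ and $t$, and may have any mass. The purpose of this note is to find how large $D_t(\mu,x)$ can be.

\medskip
\paragraph{\bf Contribution}
Let $n,p,t\geq1$ and $N=\binom{p+t}{p}$. By Hilbert's theorem \cite{hilbert}, all nonnegative polynomials of degree at most $2t$ in $p$ variables are SOS exactly when $p=1$, $t=1$ or $p=t=2$, that is, when $(p-1)(t-1)\leq1$. In these \emph{Hilbert cases} one may take $C=1$ in \eqref{eq-approx}. In all other cases we prove the following.

(i) Every interior SOS of degree $2t$ can be matched by some $1/\Lambda^\nu_t$, with $\nu$ a positive measure, within any factor larger than $N-1$. For odd $t$, any factor larger than $N-p$ suffices. No factor smaller than $N-p$ suffices, whatever the parity of $t$, even for polynomials of the form $1/\Lambda_t^{\nu_1}+1/\Lambda_t^{\nu_2}$ (Theorem \ref{th-sos}).

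(ii) The same bounds hold for $\sup_{\mu,x}D_t(\mu,x)$, already when $n=1$ and $\mu$ ranges over positive polynomial densities on the cube (Theorem \ref{th-main}). For instance, with $p=2$ the optimal constant is $1$ for $t=1,2$, and it is $8$ for $t=3$. In particular $\nu_{x,t}$ need not have a representing measure.

(iii) For $p\geq2$, a single measure can be asymptotically extremal along a sequence of degrees, at $\phi$-almost every $x$. In the sense of Baire category, most measures on the cube are of this kind (Theorem \ref{th-generic}).

The upper bounds come from $D$-optimal designs \cite{kw}, whose link with the CF is developed in \cite{bblw,design}; the refinement for odd $t$ uses the Borsuk--Ulam theorem. The lower bound uses points $z_0,\ldots,z_m$ at which polynomials of degree at most $t$ obey a single relation $\sum_ic_i\,g(z_i)=0$. Such Cayley--Bacharach relations go back to Hilbert. They force every SOS $h$ to satisfy
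\[
|c_0|\sqrt{h(z_0)}\,\leq\,\sum_{i=1}^m|c_i|\sqrt{h(z_i)}\,,
\]
and Blekherman \cite{blekherman} showed that, for ternary sextics and quaternary quartics, inequalities of this type describe all values of SOS on a transversal, fully real complete intersection. Our observation is that, for a measure concentrated on these points, $1/\Lambda_t^\nu$ obeys a much stronger inequality \emph{without square roots}. The latter is the triangle inequality for effective resistance \cite{klein} on a cycle, and the two inequalities differ by a factor $m$. To reach $m=N-p$ we adapt the wall-crossing argument of Ranestad, Seigal and Wang \cite{rsw}.

The univariate problem of recovering a measure from its CF is studied in \cite{semmler}, and a modified CF which factorizes for product measures is introduced in \cite{slot}. We know of no published lower bound for the constant in \eqref{eq-approx}.

\section{Notation, definitions and preliminary results}

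\subsection{Notation and definitions}\label{sec-notation}
Let $V=\R[y]_t$ be the space of real polynomials of degree at most $t$ in $y=(y_1,\ldots,y_p)$, and put
\[
N\,=\,s_p(t)\,=\,\dim V\,=\,\binom{p+t}{p}\,,\qquad m\,=\,N-p\,.
\]
Let $\bv_t$ be the vector of monomials of degree at most $t$, and $\Sigma_t$ the cone of sums of squares of elements of $V$. Its interior consists of the polynomials $\bv_t^TQ\,\bv_t$ with $Q\succ0$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors and $\one$ for the all-ones vector. We use standard facts on the dimension of semialgebraic sets \cite{bcr}.

\medskip
\paragraph{\bf Christoffel polynomial}
A positive measure $\nu$ on a Euclidean space is \emph{admissible} if its moments up to order $2t$ are finite and $M_t(\nu)=\int\bv_t\bv_t^T\,d\nu\succ0$. Its \emph{Christoffel polynomial} is
\[
K^\nu_t\,=\,1/\Lambda^\nu_t\,=\,\bv_t^T\,M_t(\nu)^{-1}\,\bv_t\,.
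\]
It is the sum of the squares of any $L^2(\nu)$-orthonormal basis of the polynomials of degree at most $t$. We have $K_t^{c\nu}=K_t^\nu/c$ for $c>0$, and $\int K^\nu_t\,d\nu=N$ when $\nu$ is a measure on $\R^p$.

\medskip
\paragraph{\bf Distortion}
Call $h\in\R[y]_{2t}$ \emph{definite} if $h\geq c\|\bv_t\|^2$ on $\R^p$ for some $c>0$. The definite polynomials form an open cone containing $\Int\Sigma_t$. The \emph{distortion} of such an $h$ is
\[
D(h)\,=\,\inf\,\{\,C\geq1:\ h\leq K^\nu_t\leq C\,h\ \mbox{ on $\R^p$, for some admissible }\nu\,\}\,.
\]
It does not change when $h$ is multiplied by a positive constant. It is also continuous: every $h'$ close enough to $h$ lies between $(1+\eps)^{-1}h$ and $(1+\eps)h$, and then $D(h')$ and $D(h)$ differ by a factor at most $(1+\eps)^2$.

Let $\mu$ be admissible on $\R^{n+p}$. For each $x$ we have $\bv_t(x,y)=A_x\bv_t(y)$ with $A_x$ injective. Hence $K^\mu_t(x,\cdot)\in\Int\Sigma_t$, and the quantity defined by \eqref{eq-approx} is
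\begin{equation}\label{eq-slice}
D_t(\mu,x)\,=\,D\big(K^\mu_t(x,\cdot)\big)\,.
\end{equation}

Let $\Omega=[-1,1]^{n+p}$. Let $\cP$ be the compact metrizable space of probability measures on $\Omega$ with the weak topology, and $\cP_t$ its open subset of admissible measures. Then $D_t$ is continuous on $\cP_t\times\R^n$. Consequently the set
\begin{equation}\label{eq-open}
\mathcal{U}(t,C,\eps)\,=\,\big\{\,\mu\in\cP_t:\ \phi(\{x: D_t(\mu,x)>C\})>1-\eps\,\big\}
\end{equation}
is open, where $\phi$ denotes the marginal of $\mu$. Indeed, given $\mu$ in this set, take a compact set of $\phi$-measure larger than $1-\eps$ on which $D_t(\mu,\cdot)>C$. It has an open neighborhood $O$ on which $D_t(\mu',\cdot)>C$ for all $\mu'$ near $\mu$, and the mass of $O$ is lower semicontinuous.

\subsection{An upper bound from optimal designs}

\begin{proposition}\label{prop-upper}
Let $h\in\Int\Sigma_t$. Then $D(h)\leq N-1$, and $D(h)\leq N-p$ if $t$ is odd. In the Hilbert cases, $h=K^\nu_t$ for some admissible measure $\nu$.
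\end{proposition}

\begin{proof}
We homogenize and work on the unit sphere $\mathbb{S}^p\subset\R^{p+1}$. Thus $h=v^TQv$, where $Q\succ0$ and $v(\zeta)$ lists the monomials of degree $t$ in $\zeta\in\R^{p+1}$. Let $\mathcal{M}$ be the convex cone generated by the matrices $v(\zeta)v(\zeta)^T$, $\zeta\in\mathbb{S}^p$. It is closed, and the moment matrices of finitely atomic measures on $\R^p$ form a dense convex subset $\mathcal{M}_0$ of it.

Following Kiefer and Wolfowitz \cite{kw}, let $A\succ0$ maximize the determinant on the compact convex set $\{A\in\mathcal{M}:\tr(QA)=N\}$. Write
\[
A=\sum_l\rho_l\,v(\sigma_l)v(\sigma_l)^T\quad(\rho_l>0,\ \sigma_l\in\mathbb{S}^p)\,,\qquad H(\zeta,\zeta')=v(\zeta)^TA^{-1}v(\zeta')\,.
\]
The derivative of $\log\det$ at $A$ towards $Nv(\zeta)v(\zeta)^T/h(\zeta)$ is nonpositive. This says that $H(\zeta,\zeta)\leq h(\zeta)$ for all $\zeta\in\mathbb{S}^p$.

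Suppose that $\zeta_0,\ldots,\zeta_j\in\mathbb{S}^p$ satisfy $H(\zeta_i,\zeta_{i'})=0$ for $i\neq i'$. The vectors $A^{-1/2}v(\zeta_i)/\sqrt{H(\zeta_i,\zeta_i)}$ are then orthonormal, so
\begin{equation}\label{eq-trace}
N\,=\,\tr(A^{1/2}QA^{1/2})\,\geq\,\sum_{i=0}^j\frac{h(\zeta_i)}{H(\zeta_i,\zeta_i)}\,\geq\,\frac{h(\zeta_0)}{H(\zeta_0,\zeta_0)}+j\,.
\end{equation}
Fix any $\zeta_0$. If $t$ is odd, we can reach $j=p$. Indeed, for $i\leq p$ the odd functions $H(\zeta_0,\cdot),\ldots,H(\zeta_{i-1},\cdot)$ have a common zero $\zeta_i\in\mathbb{S}^p$, by the Borsuk--Ulam theorem.

If $t$ is even, we can reach $j=1$. Otherwise $H(\zeta_0,\cdot)$ is positive on the connected set $\mathbb{S}^p$. The nonzero form $b(\zeta)=\|\zeta\|^t-\langle\zeta,\zeta_0\rangle^t\geq0$ satisfies $\sum_l\rho_lH(\zeta_0,\sigma_l)\,b(\sigma_l)=b(\zeta_0)=0$. So it vanishes at every $\sigma_l$, which contradicts $A\succ0$.

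Thus $H(\zeta,\zeta)\leq h(\zeta)\leq(N-j)H(\zeta,\zeta)$ everywhere. Approximating $A$ by elements of $\mathcal{M}_0$ gives $D(h)\leq N-j$.

In the Hilbert cases, a nonnegative form $F$ of degree $2t$ with $\sum_l\rho_lF(\sigma_l)=0$ is an SOS, and is therefore zero because $A\succ0$. Applied to $F(\zeta)=h(\zeta)-H(\zeta,\zeta)$, this gives $h=v^TA^{-1}v$. It also shows that $A$ lies in the relative interior of $\mathcal{M}$, which is contained in $\mathcal{M}_0$.
\end{proof}

\subsection{A specific family of polynomial systems}
In the rest of this section we assume $(p-1)(t-1)\geq2$; in particular $p,t\geq2$.

A \emph{system} is an element $f=(f_1,\ldots,f_p)$ of $V^p$. Zeros of systems are always understood to be real, and $Z(f)\subset\R^p$ is the set of zeros. A zero $z$ is \emph{simple} if the Jacobian $df(z)$ is invertible. The system is \emph{proper} if the homogeneous parts of degree $t$ of the $f_j$ have no common real zero other than $0$. In that case $\|f(y)\|\geq c\|y\|^t$ for some $c>0$ and all large $\|y\|$, uniformly in a neighborhood of $f$.

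Points are \emph{independent on} a subspace $W\subset V$ if their evaluation functionals are linearly independent on $W$. When no subspace is mentioned, $W=V$.

\begin{defn}
A \emph{circuit system} is a proper system with exactly $m+1$ zeros, any $m$ of which are independent, and at most one of which is not simple.
\end{defn}

Let $f$ be a circuit system with zeros $z_0,\ldots,z_m$. The $f_j$ are linearly independent, since $f$ has a simple zero. As $N-m=p$, they form a basis of the polynomials in $V$ that vanish on $Z(f)$. No nonzero polynomial $g$ of degree less than $t$ vanishes on $Z(f)$, for $g,y_1g,\ldots,y_pg$ would be $p+1$ independent elements of this space. Finally, there are nonzero reals $c_0,\ldots,c_m$ such that
\begin{equation}\label{eq-relation}
\sum_{i=0}^mc_i\,g(z_i)\,=\,0\,,\quad\forall g\in V .
\end{equation}

To construct circuit systems we use the generalized trisecant lemma \cite[Proposition 2.6]{cc}: \emph{if $X\subset\mathbb{P}^{d-1}(\C)$ is an irreducible, reduced, nondegenerate variety of dimension $p$, and $k+p<d$, then the span of $k$ general points of $X$ contains no other point of $X$.} For $o\in\R^p$ and a unit vector $\xi$, let
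\[
V_o=\{g\in V:g(o)=0\}\,,\qquad V_{o,\xi}=\{g\in V_o:\partial_\xi g(o)=0\}\,.
\]
Let $W$ be one of $V$, $V_o$, $V_{o,\xi}$; in the last two cases we consider only points different from $o$. A tuple $(u_1,\ldots,u_k)$ of distinct real points is \emph{special for $W$} if the elements of $W$ that vanish at $u_1,\ldots,u_k$ have a further common real zero.

\begin{lemma}\label{lem-special}
If $k\geq1$ and $k+p<\dim W$, then the $k$-tuples that are special for $W$ form a semialgebraic set of dimension at most $pk-1$.
\end{lemma}

\begin{proof}
A basis of $W$ defines a morphism into projective space, from $\C^p$ if $W=V$, and from $\C^p\setminus\{o\}$ otherwise (because then $(y_j-o_j)^2\in W$ for all $j$). Moreover $W$ contains $\ell,y_1\ell,\ldots,y_p\ell$ for some nonzero affine function $\ell$; for $V_{o,\xi}$ take $\ell(o)=\partial_\xi\ell=0$. So every point with $\ell\neq0$ is the only preimage of its image. The closure of the image is thus irreducible, nondegenerate and of dimension $p$. By the trisecant lemma, the special tuples lie in a proper algebraic subset of $(\C^p)^k$.
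\end{proof}

In \cite{rsw} it is shown that transversal real sections of a smooth variety realize every intermediate number of real points \emph{of the correct parity}. Since $m+1$ need not have the parity of $t^p$, we may have to stop on a wall, where a zero is double. We must then prove independence there as well.

\begin{lemma}\label{lem-path}
Consider a continuous path of proper systems whose two endpoints have only simple zeros, at least $m+1$ at one end and at most $m$ at the other. Then there are circuit systems arbitrarily close to the path.
\end{lemma}

\begin{proof}
Let $\mathcal{O}\subset V^p$ be a small connected open neighborhood of the path, made of proper systems. Note that $\dim V^p=pN$.

\emph{Step 1: degenerate zeros.} Call a zero $o$ a \emph{fold} if $\ker df(o)$ is a line $\R\xi$ and $d^2f(o)[\xi,\xi]$ is not in the image of $df(o)$. Let $\mathcal{B}$ be the semialgebraic set of systems that have two non-simple zeros, or a non-simple zero which is not a fold. We claim that $\dim\mathcal{B}\leq pN-2$.

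Let $o\neq o'$ be non-simple zeros with kernel directions $\xi,\xi'$. These data depend on $4p-2$ parameters. Each $f_j$ is annihilated by the four functionals
\[
g(o)\,,\quad\partial_\xi g(o)\,,\quad g(o')\,,\quad\partial_{\xi'}g(o')\,.
\]
The first three are independent on $V$. If $\xi'$ is not parallel to $o'-o$, all four are independent. To see this, test them on $\ell_1\ell_2$, where the affine function $\ell_1$ vanishes on the line $oo'$, $\partial_{\xi'}\ell_1\neq0$, and the affine function $\ell_2$ satisfies $\ell_2(o)=0\neq\ell_2(o')$. The same holds if $\xi$ is not parallel to $o'-o$. In these cases we have $4p$ linear conditions on $f$. If both directions are parallel to $o'-o$, we have at least $3p$ conditions and only $2p$ parameters.

Next let $o$ be a non-simple zero which is not a fold. Either $df(o)$ vanishes on a plane, or there are a unit vector $\xi$ and a vector $\eta\perp\xi$ with
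\[
df(o)\xi=0\,,\qquad d^2f(o)[\xi,\xi]+df(o)\eta=0\,.
\]
Together with $f(o)=0$, each alternative gives $3p$ independent linear conditions, depending on $3p-4$ and $3p-2$ parameters respectively. This proves the claim.

\emph{Step 2: a system with $m+1$ zeros.} By Step 1, $\mathcal{O}'=\mathcal{O}\setminus\overline{\mathcal{B}}$ is connected, and dense in $\mathcal{O}$. Let $f\in\mathcal{O}'$ and let $f'$ be close to $f$. By properness all zeros of $f'$ are close to $Z(f)$. Each simple zero of $f$ gives exactly one zero of $f'$, which is simple.

At a fold $o$, choose linear coordinates in which $\xi=e_p$ and $df_p(o)=0$, and solve the first $p-1$ equations by the implicit function theorem. The last equation becomes $\psi(f',\tau)=0$, with $\tau\in\R$ and $\partial^2_\tau\psi\neq0$. So $f'$ has at most two zeros near $o$. The critical value of $\psi(f',\cdot)$ is a smooth function of $f'$ with nonzero differential, as one sees by adding a constant to $f'_p$. On the smooth hypersurface where it vanishes, $f'$ has exactly one zero near $o$, and this zero is not simple.

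Thus $|Z(f)|$ is finite, and differs from $|Z(f')|$ by at most $1$. If the value $m+1$ were omitted on $\mathcal{O}'$, the conditions $|Z|\leq m$ and $|Z|\geq m+2$ would split $\mathcal{O}'$ into two open sets. Both would be nonempty, by the assumption on the endpoints. Hence some $f^*\in\mathcal{O}'$ has exactly $m+1$ zeros.

\emph{Step 3: dependent zeros.} Let $\mathcal{E}$ be the semialgebraic set of systems having a dependent set of at most $m$ zeros. Let $\mathcal{E}'\subset\mathcal{E}$ consist of those which also have a non-simple zero. We claim that
\begin{equation}\label{eq-dim}
\dim\mathcal{E}\leq pN-1\,,\qquad\dim\mathcal{E}'\leq pN-2\,.
\end{equation}
For $f\in\mathcal{E}$, take a minimal dependent set of zeros $u_1,\ldots,u_{k+1}$ with $1\leq k\leq m-1$. The tuple $u=(u_1,\ldots,u_k)$ is independent and special for $V$. By Lemma \ref{lem-special} it ranges over a set of dimension at most $pk-1$. Moreover $f\in U^p$, where $U\subset V$ is the space of polynomials vanishing on $u$, of dimension $N-k$. This gives the first bound.

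Now suppose that $f$ also has a non-simple zero $o$, with kernel direction $\xi$.

\emph{Case 1: $o$ is not a common zero of $U$.} The map $(f,y)\mapsto f(y)$, with $f\in U^p$, is a submersion wherever $y$ is not a common zero of $U$. By Sard's theorem, the $f\in U^p$ having a non-simple zero at such a point form a null set. This set is semialgebraic, so its dimension is at most $p(N-k)-1$. Letting $u$ vary, we get dimension at most $pN-2$.

\emph{Case 2: $o$ is a common zero of $U$.} Then $o$ belongs to a minimal dependent set of at most $m$ zeros, which we rename $\{o,u_1,\ldots,u_l\}$, with $l\leq m-1$. On $V_o$, the evaluations at $u_1,\ldots,u_l$ satisfy a relation with all coefficients nonzero. Let $j$ be their rank on $V_{o,\xi}$, so that $1\leq j\leq l-1\leq m-2$. Renumber so that $u_1,\ldots,u_j$ are independent on $V_{o,\xi}$.

If $j\leq m-3$, the tuple $(u_1,\ldots,u_j)$ is special for $V_{o,\xi}$, and $j+p<N-2$. If $j=m-2$, then $l=j+1$, the tuple is special for $V_o$, and $j+p<N-1$. In both situations Lemma \ref{lem-special} applies. So for fixed $(o,\xi)$, the systems in question form a set of dimension at most
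\[
(pj-1)+p(N-2-j)\,=\,pN-2p-1\,.
\]
The pair $(o,\xi)$ adds $2p-1$ parameters, and \eqref{eq-dim} follows.

\emph{Step 4: conclusion.} If all zeros of $f^*$ are simple, take a nearby system outside $\mathcal{E}$. If $f^*$ has a fold, take a nearby system on the hypersurface of Step 2 and outside $\mathcal{E}'$. Both choices are possible by \eqref{eq-dim}, and both give a circuit system in $\mathcal{O}$.
\end{proof}

Let $T_t$ be the Chebyshev polynomial of the first kind, and let $\Gamma_t\subset(-1,1)^p$ be the grid of the $t^p$ points with $T_t(y_1)=\cdots=T_t(y_p)=0$.

\begin{corollary}\label{cor-circuit}
{\rm(i)} There is a circuit system with all its zeros in $(-1,1)^p$.

{\rm(ii)} Let $t$ be even, and let $b_1,\ldots,b_L\in\Gamma_t$ be distinct, with $2\leq2L<t$. Then the system in {\rm(i)} can be chosen with a simple zero arbitrarily close to each $b_l$.
\end{corollary}

\begin{proof}
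The set $\{0,\ldots,t-1\}^p$ contains $m$ exponents of degree at most $t$, and also one of degree $p(t-1)>t$. Hence $t^p\geq m+1$.

(i) Apply Lemma \ref{lem-path} to the path $f_j=T_t(y_j)+s$, $0\leq s\leq2$. It has $t^p$ zeros at $s=0$ and at most one at $s=2$, all simple. Then rescale $y$.

(ii) Let $\rho(y)=\prod_l\|y-b_l\|^2$ and $f_j=T_t(y_j)+s\rho(y)$ with $s\geq0$. These systems are proper, because $\deg\rho<t$. Each $b_l$ is a simple zero for all $s$. At any zero we have $T_t(y_j)\leq0$ for all $j$; as $t$ is even, this gives $y\in(-1,1)^p$ and $s\rho(y)\leq1$.

For large $s$, each zero is therefore close to some $b_l$. Near $b_l$ the functions $T_t(y_j)$ are local coordinates. The system says that they have a common value $\tau$ with $\tau+s\rho_l(\tau)=0$, where $\rho_l$ is the restriction of $\rho$ to the diagonal of these coordinates. Since $\rho_l(0)=\rho_l'(0)=0<\rho_l''(0)$, the left-hand side is strictly convex on a fixed interval around $0$, and has a simple root at $0$. So it has at most two roots there, all simple.

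Hence for large $s$ the system has at most $2L<t\leq m$ zeros, all simple, and Lemma \ref{lem-path} applies. By compactness of the path, all systems close enough to it have their zeros in $(-1,1)^p$ and a simple zero near each $b_l$.
\end{proof}

\subsection{Circuit systems and Christoffel polynomials}
Fix a circuit system $f$, with its zeros numbered so that $z_0$ is simple, and let the $c_i$ be as in \eqref{eq-relation}. Let $J\subsetneq\{1,\ldots,m\}$ be a possibly empty set of indices of simple zeros, and put $r=m-|J|$. Let $q\in V$ be any polynomial with
\begin{equation}\label{eq-q}
q(z_i)=0\quad(i\in J)\,,\qquad c_i\,q(z_i)=1\quad(i\in\{1,\ldots,m\}\setminus J)\,.
\end{equation}
Then $c_0\,q(z_0)=-r$. For $R>0$ put $h_R=q^2+R^2\|f\|^2$. All our lower bounds come from the next lemma.

\begin{lemma}\label{lem-key}
For every $C<r$ there are $R,\delta>0$ such that $D(h)>C$ for every definite polynomial $h$ with
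\[
h\geq h_R\ \mbox{ on }\R^p\,,\qquad h(z_i)\leq q(z_i)^2+\delta\quad(i=1,\ldots,m)\,.
\]
Every sufficiently large $R$ has this property.
\end{lemma}

\begin{proof}
Choose $C'$ and $\kappa$ with $\max(C,0)<C'$ and $C'r<\kappa<r^2$. We claim that for large $R$ no admissible measure $\nu$ satisfies
\begin{equation}\label{eq-false}
K^\nu_t\geq h_R\ \mbox{ on }\R^p\qquad\mbox{and}\qquad\sum_{i=1}^mc_i^2\,K^\nu_t(z_i)\leq\kappa\,.
\end{equation}
This suffices. Indeed, take $\delta>0$ with $C'(r+\delta\sum_{i=1}^m c_i^2)\leq\kappa$. Then $h\leq K_t^\nu\leq C'h$ would imply \eqref{eq-false}, and so $D(h)\geq C'$.

Suppose that \eqref{eq-false} holds for measures $\nu=\nu_R$ along a sequence $R\to\infty$. Integrating the first inequality gives
\begin{equation}\label{eq-mass}
\int\big(q^2+R^2\|f\|^2\big)\,d\nu\,\leq\,N\,.
\end{equation}
Fix $g=(g_1,\ldots,g_m)\in V^m$ with $c_i\,g(z_i)=e_i$ for $i=1,\ldots,m$. Then $c_0\,g(z_0)=-\one$, and $(g,f)$ is a basis of $V$. Put $B=\int gg^T\,d\nu\succ0$.

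\emph{Step 1: splitting off $f$.} We split $V$ orthogonally, as in \cite[Corollary 2.2]{lasserre}. Choose $a_j\in\R^m$ such that $\hat f_j=f_j-a_j^Tg$ is orthogonal to $g_1,\ldots,g_m$ in $L^2(\nu)$. Then
\begin{equation}\label{eq-split}
K^\nu_t\,=\,g^TB^{-1}g+\hat f^{\,T}\Big(\int\hat f\hat f^{\,T}d\nu\Big)^{-1}\hat f\,.
\end{equation}
Evaluating at $z_1,\ldots,z_m$ and using \eqref{eq-false}, we get
\begin{equation}\label{eq-B}
\tr B^{-1}\leq\kappa\,,\qquad\mbox{hence}\qquad\|a\|^2\leq\kappa\,a^TBa\,,\quad\forall a\in\R^m .
\end{equation}
In particular $\|a_j\|^2\leq\kappa\int f_j^2\,d\nu\leq\kappa N/R^2$, so that $\hat f\to f$. Since $z_0$ is simple, $\hat f$ has a zero $\hat z$ with $\hat z\to z_0$. At this point \eqref{eq-false} and \eqref{eq-split} give $q(\hat z)^2\leq g(\hat z)^TB^{-1}g(\hat z)$. Multiply by $c_0^2$. As $B^{-1}$ is bounded,
\begin{equation}\label{eq-large}
r^2\,\leq\,\one^TB^{-1}\one+o(1)\,.
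\end{equation}

\emph{Step 2: moving the mass to the zeros.} Let $\pi:\R^p\to Z(f)$ be a Borel nearest-point map. We claim that
\begin{equation}\label{eq-round}
\|g(y)-g(\pi(y))\|^2\,\leq\,\eta_R\,h_R(y)\,,\quad\forall y\in\R^p\,,\qquad\mbox{with }\eta_R\to0\,.
\end{equation}
Let $\eps>0$. If there is a non-simple zero, $q$ does not vanish there, so the left-hand side is at most $\eps\,q(y)^2$ on some open neighborhood of it. Everywhere else it is at most $C_\eps\|f(y)\|^2$ for some constant $C_\eps$. This holds near a simple zero $z_i$ because there $\|f(y)\|\geq c\|y-z_i\|$, near infinity because $f$ is proper, and on the remaining set by compactness. This proves \eqref{eq-round}.

Now let
\[
B'\,=\,\int g(\pi(y))\,g(\pi(y))^T\,d\nu(y)\,=\,\mathrm{diag}(w_1,\ldots,w_m)+w_0\,\one\one^T ,
\]
where $w_i=\nu(\pi^{-1}(z_i))/c_i^2\geq0$. By the triangle inequality in $L^2(\nu)$, and by \eqref{eq-mass}, \eqref{eq-B} and \eqref{eq-round},
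\[
\big|\sqrt{a^TB'a}-\sqrt{a^TBa}\,\big|\,\leq\,\sqrt{\eta_RN}\,\|a\|\,\leq\,\theta\sqrt{a^TBa}\,,\qquad\theta=\sqrt{\eta_RN\kappa}\to0\,.
\]
So $(1-\theta)^2B\preceq B'\preceq(1+\theta)^2B$ for large $R$.

\emph{Step 3: the resistance inequality.} The off-diagonal entries of $(B')^{-1}$ are nonpositive. This follows from the Sherman--Morrison formula when $w_1,\ldots,w_m>0$, and by continuity in general. Hence $\one^T(B')^{-1}\one\leq\tr\,(B')^{-1}$, and
\[
\one^TB^{-1}\one\,\leq\,(1+\theta)^2\tr\,(B')^{-1}\,\leq\,\Big(\frac{1+\theta}{1-\theta}\Big)^2\kappa\,.
\]
With \eqref{eq-large} this yields $r^2\leq\kappa$, a contradiction.
\end{proof}

We next obtain polynomials close to $h_R$ from nearly singular measures.

\begin{lemma}\label{lem-singular}
Let $\mu_0$ be a finite positive measure with compact support in a Euclidean space. Let $F=(F_1,\ldots,F_k)$ be a basis of the polynomials of degree at most $t$ that vanish on $\supp\mu_0$. Assume that $dF(a)$ has rank $k$ at some $a\in\supp\mu_0$. Then there are a positive measure $\mu_1$ with $k$ atoms, arbitrarily close to $a$, and an SOS $G$, such that for all $\eps>0$ the measure $\mu_1+\mu_0/\eps$ is admissible and
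\[
K^{\mu_1+\mu_0/\eps}_t\,=\,\|F\|^2+\eps\,G\,.
\]
\end{lemma}

\begin{proof}
For small $\beta>0$ there are points $a_j$ near $a$ with $F(a_j)=\beta e_j$. Let $\mu_1$ put mass $\beta^{-2}$ at each $a_j$. The $F_j$ are orthonormal for $\mu_1+\mu_0/\eps$. The polynomials of degree at most $t$ that vanish at all $a_j$ form a complement of their span, orthogonal to it. On this complement the scalar product is that of $\mu_0/\eps$, which is positive definite there. Let $G$ be the sum of the squares of a $\mu_0$-orthonormal basis of the complement.
\end{proof}

One extra variable is enough to turn $h_R$ into a limit of slices.

\begin{lemma}\label{lem-lift}
Assume that $Z(f)\subset(-1,1)^p$. Let $E\subset(-1,1)$ consist of $t$ points, and let $C<r$. Then there is $\mu\in\cP_t$ such that
\[
D_t(\mu,x)>C\quad\mbox{for all $x\in[-1,1]^n$ with $x_1\in E$}.
\]
Moreover, $\mu$ can be taken arbitrarily close to any given $\mu_*\in\cP$ concentrated on $\{(x,z_i):x_1\in E,\ i\in J\}$.
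\end{lemma}

\begin{proof}
Take $R,\delta$ from Lemma \ref{lem-key}, and let
\[
P(x,y)=q(y)+\lambda\prod_{s\in E}(x_1-s)\,,\qquad S=\{(x,y)\in\Omega:\ P(x,y)=0,\ f(y)=0\}\,.
\]
Here $\lambda$ is so large that each $P(\cdot,z_i)$, as a polynomial in $x_1$, has $t$ simple roots in $(-1,1)$.

We check that $F=(P,Rf_1,\ldots,Rf_p)$ spans the polynomials of degree at most $t$ that vanish on $S$. Let $u$ be such a polynomial. After subtracting a multiple of $P$, we may assume that its degree in $x_1$ is less than $t$. For each $i$ and all $x_2,\ldots,x_n\in[-1,1]$, the polynomial $x_1\mapsto u(x,z_i)$ has $t$ roots. So $u(\cdot,z_i)=0$. Writing $u=\sum_\alpha x^\alpha u_\alpha(y)$, we see that each $u_\alpha$ vanishes on $Z(f)$. For $\alpha\neq0$ it has degree less than $t$, and is therefore zero. Thus $u=u_0$ is a combination of the $f_j$.

At an interior point of $\Omega$ of the form $(x,z_0)\in S$, the Jacobian of $F$ with respect to $(x_1,y)$ is block triangular and invertible. So Lemma \ref{lem-singular} applies to any $\mu_0\in\cP$ with support $S$, and the atoms of $\mu_1$ can be taken in $\Omega$. For $x_1\in E$ it gives
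\[
K^{\mu_1+\mu_0/\eps}_t(x,\cdot)\,=\,h_R+\eps\,G(x,\cdot)\,.
\]
Take $\eps$ so small that $\eps G\leq\delta$ on $\Omega$, and let $\mu$ be $\mu_1+\mu_0/\eps$ normalized to mass one. The first assertion follows from \eqref{eq-slice} and Lemma \ref{lem-key}.

Finally, $\mu_*$ is concentrated on $S$, by \eqref{eq-q}. So $\mu_0$ can be chosen arbitrarily close to $\mu_*$, and $\mu\to\mu_0$ as $\eps\to0$.
\end{proof}

\section{Main results}

The first result shows how far the representation of a univariate SOS by a measure \cite[Lemma 2.3(ii)]{lasserre} extends to several variables.

\begin{theorem}\label{th-sos}
Let $p,t\geq1$, $N=\binom{p+t}{p}$ and $\mathcal{D}(p,t)=\sup\{D(h):h\in\Int\Sigma_t\}$. In the Hilbert cases $\mathcal{D}(p,t)=1$. In all other cases,
\begin{equation}\label{eq-main}
\mathcal{D}(p,t)=N-p\quad(t\mbox{ odd})\,,\qquad N-p\leq\mathcal{D}(p,t)\leq N-1\quad(t\mbox{ even})\,,
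\end{equation}
and for every $C<N-p$ there are admissible measures $\nu_1,\nu_2$ on $\R^p$ such that $D(K^{\nu_1}_t+K^{\nu_2}_t)>C$.
\end{theorem}

\begin{proof}
In view of Proposition \ref{prop-upper}, only the last assertion needs a proof. Take a circuit system $f$ from Corollary \ref{cor-circuit}. Let $J=\emptyset$, so that $r=N-p$, and let $q_0$ satisfy \eqref{eq-q}. For $\tau>0$, the polynomial $q=q_0+f_1/\tau$ also satisfies \eqref{eq-q}.

For small $\tau$ the system $(\tau q,f_2,\ldots,f_p)$ is close to $f$, so it has $m$ independent simple zeros. Let $S$ be the intersection of $\{q=0\}$ with a closed ball containing these zeros in its interior. A polynomial of $V$ that vanishes on $S$ vanishes at these $m$ points, so it is a combination of $q,f_2,\ldots,f_p$. These functions are local coordinates near a simple zero, so the combination is a multiple of $q$.

Take $R,\delta$ from Lemma \ref{lem-key} for this $q$. Apply Lemma \ref{lem-singular} twice: with support $S$ and $F=q$, and with support $Z(f)$ and $F=Rf$. We obtain SOS polynomials $G_1,G_2$ and, for every $\eps>0$, admissible measures with
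\[
K^{\nu_1}_t+K^{\nu_2}_t\,=\,h_R+\eps\,(G_1+G_2)\,\in\,\Int\Sigma_t\,.
\]
For small $\eps$, Lemma \ref{lem-key} applies to this polynomial.
\end{proof}

The slices that occur in \eqref{eq-exact} obey the same lower bound.

\begin{theorem}\label{th-main}
Let $n,p,t\geq1$. Then $D_t(\mu,x)\leq\mathcal{D}(p,t)$ for every admissible $\mu$ on $\R^{n+p}$ and every $x$. In the Hilbert cases \eqref{eq-approx} holds with $C=1$. In all other cases:

{\rm(i)} For every $C<N-p$ there is a probability measure $\mu$ with a positive polynomial density on $[-1,1]^{n+p}$ such that $D_t(\mu,x)>C$ on a nonempty open subset of $(-1,1)^n$. In particular, $\sup_{\mu,x}D_t(\mu,x)=N-p$ when $t$ is odd.

{\rm(ii)} For every $C<N-p-1$ and $\eps>0$ there is a measure of the same kind for which $D_t(\mu,x)>C$ on a set of $\phi$-measure larger than $1-\eps$.
\end{theorem}

\begin{proof}
The first two assertions follow from \eqref{eq-slice} and Proposition \ref{prop-upper}. For the others, take $f$ from Corollary \ref{cor-circuit}(i) and a set $E\subset(-1,1)$ of $t$ points containing $0$. Measures with a positive polynomial density are dense in $\cP$.

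(i) Lemma \ref{lem-lift} with $J=\emptyset$ gives $\mu\in\cP_t$ with $D_t(\mu,0)>C$. The continuity of $D_t$ completes the proof.

(ii) Let $J=\{i\}$, where $i\geq1$ and $z_i$ is simple, and let $\mu_*$ be the Dirac mass at $(0,z_i)$. In the proof of Lemma \ref{lem-lift} we may take $\mu_0$, and then $\mu$, with mass larger than $1-\eps$ at this point. So the open set $\mathcal{U}(t,C,\eps)$ in \eqref{eq-open} is nonempty, and it contains a measure with a positive polynomial density.
\end{proof}

The measures in Theorem \ref{th-main} depend on $t$. The next result concerns a single measure.

\begin{theorem}\label{th-generic}
Let $n\geq1$ and $p\geq2$. There is a dense $G_\delta$ subset of $\cP$ all of whose elements $\mu$ have support $[-1,1]^{n+p}$ and admit degrees $t_k\to\infty$ such that
\[
\lim_{k\to\infty}\frac{D_{t_k}(\mu,x)}{s_p(t_k)}\,=\,1\qquad\mbox{for $\phi$-almost every }x\,.
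\]
\end{theorem}

\begin{proof}
For $k\geq2$ consider the open set
\[
\mathcal{G}_k\,=\,\bigcup_{t\geq k}\,\mathcal{U}\big(t,\,(1-1/k)\,s_p(t),\,2^{-k}\big)\,.
\]
To show that it is dense, it suffices to approximate a measure with finitely many atoms $(x^{l},y^{l})\in\Int\Omega$, $l=1,\ldots,L$, where the $y^l$ are distinct.

Let $t$ be large and even. The grid $\Gamma_t$ has distinct points close to the $y^l$. By Corollary \ref{cor-circuit}(ii), some circuit system with zeros in $(-1,1)^p$ has $L$ distinct simple zeros close to the $y^l$. Let $J$ index them. Since $m>L$, another simple zero is available as $z_0$. Move each $y^l$ to the corresponding zero, and call the resulting measure $\mu_*$. Let $E\subset(-1,1)$ be a set of $t$ points containing the first coordinates of all the $x^l$.

For large $t$ we have $(1-1/k)N<N-p-L=r$. So Lemma \ref{lem-lift} gives $\mu\in\cP_t$ with $D_t(\mu,x^l)>(1-1/k)N$ for all $l$. In its proof, take for $\mu_0$ a mixture of $\mu_*$ and of a small multiple of a measure with support $S$. Then $\mu$ is arbitrarily close to $\mu_*$ in total variation. In particular its marginal gives mass larger than $1-2^{-k}$ to $\{x^1,\ldots,x^L\}$, and $\mu\in\mathcal{G}_k$. Thus $\mathcal{G}_k$ is dense.

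The measures with support $\Omega$ form a dense $G_\delta$ set. By Baire's theorem, so does its intersection with all the $\mathcal{G}_k$. For $\mu$ in this intersection, let $t_k\geq k$ be a degree witnessing $\mu\in\mathcal{G}_k$. By the Borel--Cantelli lemma, for $\phi$-almost every $x$ we have $D_{t_k}(\mu,x)>(1-1/k)\,s_p(t_k)$ for all large $k$. Proposition \ref{prop-upper} gives the matching upper bound.
\end{proof}

\subsection{Discussion}

\paragraph{\bf An explicit example}
Let $p=2$ and $t=3$, so that $m=8$. The system $f=(y_1^3-y_1,\,y_2^3-y_2)$, which underlies Robinson's nonnegative polynomial (see \cite{reznick}), is a circuit system. Its zero set is $\{-1,0,1\}^2$. In \eqref{eq-relation} we may take the coefficient $-2$ at the center $z_0$, the coefficient $1$ at the four edge midpoints, and $-1/2$ at the four corners. Then $q=4-3y_1^2-3y_2^2$ satisfies \eqref{eq-q} with $J=\emptyset$, and
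\[
h_R\,=\,(4-3y_1^2-3y_2^2)^2+R^2\,(y_1^3-y_1)^2+R^2\,(y_2^3-y_2)^2
\]
is definite. By Lemma \ref{lem-key}, Proposition \ref{prop-upper} and the continuity of $D$, we get $D(h_R)\to8=\mathcal{D}(2,3)$ as $R\to\infty$.

\medskip
\paragraph{\bf Representing measures}
A representing measure of $\nu_{x,t}$ would satisfy \eqref{eq-approx} with $C=1$. So Theorem \ref{th-main} shows that the representability conjectured in \cite{lasserre} fails for every pair $(p,t)$ outside the Hilbert cases, and for every $n\geq1$. For the measures of Theorem \ref{th-generic}, it fails in infinitely many degrees at $\phi$-almost every $x$.

\medskip
\paragraph{\bf The best substitute}
The proof of Proposition \ref{prop-upper} singles out a positive substitute for $\nu_{x,t}$: the $D$-optimal design for the weight $1/K^\mu_t(x,\cdot)$ on projective space, with any atoms at infinity moved slightly. For odd $t$, Theorem \ref{th-main} shows that no other rule has a better worst-case guarantee. For even $t$, outside the Hilbert cases, no rule improves on it by more than the additive term $p-1$.

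\section{Conclusion}

The disintegration \eqref{eq-exact} can always be realized with a positive measure in the Hilbert cases. In every other case, insisting on a measure can cost a factor arbitrarily close to $N-p$, where $N$ is the size of the moment matrix of the conditional factor. For odd $t$ this is the exact worst case.

Two questions remain. For even $t$ we have not determined $\mathcal{D}(p,t)$ within the interval $[N-p,N-1]$, because the Borsuk--Ulam theorem no longer supplies the $p$ extra points in \eqref{eq-trace}. Also, our extremal measures are built from nearly singular ones, and we give no estimate of the growth of $D_t(\mu,x)$ for a fixed regular measure, such as the uniform measure on a convex body, beyond the general upper bound.

\end{document}
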